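# Optimal Detection of Granger Causality through Unknown Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Nair and Weyer gave a sufficient condition for inferring Granger causality between stationary Gaussian signals from the exact covariances of their quantized versions. We replace it by a test that uses one bit per sample from a single record of length $n$. The thresholds, means and variances may all be unknown. Suppose that the spectral density is bounded above and below, that the partial Markov order is at most $m$, and that $n$ exceeds $m$ by logarithmic factors. With error probabilities at most $\delta$, the test detects causality whenever Geweke's measure exceeds a constant times $(\sqrt{m\log(1/\delta)}+\log(1/\delta))/n$. This holds for every pair that is jointly Markov of order $m$, and for every partially Markov pair when $n\ge m^{3/2}$. A matching lower bound holds even for unquantized data, so quantization changes the detection threshold only by a constant factor. The test also adapts to an unknown Markov order.

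## 1 Introduction

Many sensors report only whether a signal is above or below some level, and that level is often uncalibrated. An operator who wants to know whether one signal drives another then faces two questions. Do such reports determine the answer, and how many of them are needed?

Following Granger [2], a signal $x$ causes a signal $z$ if the past of $x$ improves the prediction of $z$ from its own past. Geweke [3] measured the improvement by a logarithmic ratio $F$ of prediction variances. Ahmadi, Nair and Weyer [1] studied quantized Gaussian signals under a partial Markov assumption and characterized causality by the rank of a matrix of covariances. Their general theorem [1, Section 4.2] certifies causality when the smallest singular value of the quantized matrix exceeds the norm of the perturbation due to quantization. They obtain a necessary and sufficient condition for binary quantizers whose thresholds equal the signal means. These results concern exact covariances. Convergence rates, statistical efficiency and unknown Markov order are left open in [1].

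The closest other work concerns estimation. Cros, Amblard and Manton [4] estimate Gaussian vector autoregressions from binary data. Düker, Lund and Pipiras [5] prove concentration bounds for latent Gaussian autocovariances and apply them to sparse autoregressions. Cheng and Chen [6] obtain minimax rates for one-bit Toeplitz covariance estimation from independent snapshots. Estimation bounds do not give the right detection threshold: an error of order $\sqrt{m/n}$ in $m$ causal coefficients certifies causality only when $F$ is at least of order $m/n$.

This paper makes three contributions.

- We construct a test from one-bit data that detects $F$ of order $\sqrt m/n$ (Theorem 4.1). Its false alarm guarantee needs no mixing assumption on $x$.
- We show that its dependence on $m$, $n$ and the error probability is optimal, even among tests that see the unquantized signals (Theorem 5.1).
- We adapt the test to an unknown partial Markov order, at the cost of an iterated logarithm (Corollary 4.1).

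To our knowledge, no optimal detection rate for Granger causality under quantization was previously available.

Several ingredients are borrowed. Latent correlations are recovered by classical tetrachoric inversion [7]. The importance of centering the bits is shown in [6], which also bounds the variance of their quadratic forms. Running a gradient recursion backwards in time to reduce bias comes from [8, 9]. Splitting white noise off a Gaussian vector before thresholding is used in [10]. The random-sign prior and the dyadic search are standard in minimax testing [11, 12]. The main new difficulty is that quantization destroys the martingale property of the regression residuals, on which [8, 9] rely. Lemmas B.2 and B.3 supply a substitute.

Section 2 describes the signals and Section 3 the quantizers. Section 4 presents the test, Section 5 the lower bound, and Section 6 the conclusions. The longer proofs are in the appendices.

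**Notation:** We write $x_s^t=(x_s,\dots,x_t)$ and $x^t=x_1^t$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, $|\cdot|_{\rm F}$ the Frobenius norm and $|\cdot|_1$ the $\ell^1$ norm. For a random scalar, vector or matrix, $\|X\|_p=(E|X|^p)^{1/p}$. The standard normal distribution function is $\Phi$, and $\varphi_\rho$ is the standard bivariate normal density with correlation $\rho$. Integrals over frequency are with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Positive constants $c,C,C_0,\dots$ depend only on the parameters $K$ and $q_0$ introduced below.

## 2 Granger causality and its strength

Let $(x_t,z_t)_{t\in\mathbb Z}$ be jointly stationary scalar Gaussian signals, and let $\mathcal F_t$ be generated by both signals up to time $t$. Their means and variances are arbitrary and unknown. These do not affect causality, so our assumptions and formulas refer to the standardized signals.

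**Assumption 2.1 (Partial Markov-$m$).** There are $\alpha,\beta\in\mathbb R^m$ such that
$$z_t=\sum_{h=1}^m\alpha_hz_{t-h}+\sum_{h=1}^m\beta_hx_{t-h}+e_t,\tag{1}$$
with $e_t$ independent of $\mathcal F_{t-1}$. For each $t\ge m$, the vector $(x^t_{t-m+1},z^t)$ has nonsingular covariance.

This is the standing assumption of [1], written in regression form. Put $X_t=(z_{t-1},\dots,z_{t-m},x_{t-1},\dots,x_{t-m})^\top$ and
$$G=EX_tX_t^\top,\qquad g=EX_tz_t,\qquad \theta=(\alpha,\beta)=G^{-1}g.$$

**Definition 2.1 (Granger causality [1]).** The signal $x$ does not Granger cause $z$ if $P(z_{t+1}\mid x^t_{t-m+1},z^t_{t-m+1})=P(z_{t+1}\mid z^t)$ almost surely for all $t\ge m$. Otherwise $x$ Granger causes $z$.

Non-causality is equivalent to $\beta=0$. Indeed, if $\beta=0$, the two laws agree by (1). If they agree, then $\sum_h\beta_hx_{t+1-h}$ is a linear function of $z^t$, and nonsingularity forces $\beta=0$.

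For finite records we need a quantitative form of nonsingularity.

**Assumption 2.2.** For a known $K>1$, the pair has a spectral density matrix $f$ with $K^{-1}I\preceq f(\omega)\preceq KI$ almost everywhere. Here $f$ is normalized so that standard white noise has $f=I$.

Under this assumption, the covariance $\Sigma$ of any finite set of samples satisfies
$$K^{-1}I\preceq\Sigma\preceq KI.\tag{2}$$
So does its conditional covariance given any disjoint set of samples, since a conditional variance is an infimum of variances of linear residuals.

Let $\mathcal P(m,K)$ be the class of pairs satisfying both assumptions. Geweke's measure is
$$F=\log\frac{\operatorname{Var}(z_t\mid z_s,\ s<t)}{\operatorname{Var}e_t}.$$
By (1), $e^F-1=\operatorname{Var}(\sum_h\beta_hx_{t-h}\mid z_s,\ s<t)/\operatorname{Var}e_t$. Hence (2) gives
$$K^{-1}|\beta|^2\le e^F-1\le K^2|\beta|^2.\tag{3}$$

**Definition 2.2 (Short memory).** For $u\in\{x,z\}$, let $\nu_u(t)=\operatorname{Var}E[u_t\mid\mathcal F_0]$. The class $\mathcal S(m,K)$ consists of the pairs in $\mathcal P(m,K)$ that either are jointly Markov of order $m$, or satisfy $\nu_x(t)+\nu_z(t)\le K/t$ for all $t\ge1$.

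Both classes increase with $m$, so $m$ need only be an upper bound on the order.

## 3 Granger causality under unknown quantizers

Each signal $u\in\{x,z\}$ passes through an unknown nondecreasing, nonconstant quantizer with output $u^Q_t$. Fix a value $l_u$ that splits its outputs, and keep only the bit
$$b^u_t=\mathbf 1\{u^Q_t\le l_u\},\qquad q_u=Eb^u_t\in(0,1).$$
Then $b^u_t=\mathbf 1\{u_t\le\Phi^{-1}(q_u)\}$ almost surely. For $u,v\in\{x,z\}$ write
$$y^u_t=b^u_t-q_u,\qquad \rho_{uv}(h)=Eu_tv_{t-h},\qquad\gamma_{uv}(h)=Ey^u_ty^v_{t-h}.$$
Plackett's identity [7] states that $\gamma_{uv}(h)=H(\rho_{uv}(h);q_u,q_v)$, where
$$H(\rho;q,q')=\int_0^\rho\varphi_s\big(\Phi^{-1}(q),\Phi^{-1}(q')\big)\,ds.\tag{4}$$

**Proposition 3.1.** Under Assumption 2.1, the means and covariances of the bits determine $G$ and $g$ through (4). Moreover, $x$ Granger causes $z$ if and only if the last $m$ entries of $G^{-1}g$ are not all zero.

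*Proof.* The function $H$ is strictly increasing in $\rho\in[-1,1]$, and the entries of $G$ and $g$ are correlations $\rho_{uv}(h)$. The last $m$ entries of $G^{-1}g$ form $\beta$. ∎

**Remark 3.1.** We claim no novelty for this inversion. It underlies [4–6], and [1, Section 4.3] mentions it with a warning about its sensitivity to sampling error. Our task is to control that error.

**Remark 3.2.** The singular value condition of [1] can fail even with exact covariances. Take $m=1$ and $z_t=\varepsilon x_{t-1}+\sqrt{1-\varepsilon^2}\,e_t$, where $x$ and $e$ are independent standard white noises. Use finite-level quantizers with $\operatorname{Var}z^Q_t\ne1$. One row of the quantized matrix has $\operatorname{Cov}(z^Q_{t+1},x^Q_t)$ as its only nonzero entry, so the smallest singular value tends to zero with $\varepsilon$. The perturbation has norm at least $|\operatorname{Var}z^Q_t-1|$. Thus all sufficiently weak links are missed, however many lags are used.

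## 4 Inferring Granger causality from a finite record

We now observe the bits at times $1,\dots,n$.

**Assumption 4.1.** For a known $q_0>0$, both $q_x$ and $q_z$ lie in $[q_0,1-q_0]$.

### 4.1 Construction of the test

The unknown entries of $G$ and $g$ are indexed by
$$\mathcal H=\{(u,v,h):u,v\in\{x,z\},\ 1\le h\le m\}\cup\{(z,x,0)\}.$$
For a block $D$ of $\ell$ consecutive times and $(u,v,h)\in\mathcal H$, set
$$\hat q_u=\frac1\ell\sum_{t\in D}b^u_t,\qquad\hat\gamma_{uv}(h)=\frac1\ell\sum_{t\in D}(b^u_t-\hat q_u)(b^v_{t-h}-\hat q_v).$$
Let $\hat\rho_{uv}(h)\in[-1,1]$ solve $H(\hat\rho;\hat q_u,\hat q_v)=\hat\gamma_{uv}(h)$. Set it to zero if the equation is undefined or has no solution. Put $\hat\rho_{vu}(-h)=\hat\rho_{uv}(h)$ and $\hat\rho_{uu}(0)=1$. Substituting these values gives a symmetric matrix $\hat G$ and a vector $\hat g$.

Next let
$$\eta=\frac1{2K},\qquad J=\lceil2K^2\log n\rceil,\qquad\ell_j=\Big\lfloor\frac n{16}\Big(\frac1{j^2}+\frac1J\Big)\Big\rfloor .$$
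A *run* consists of $J$ consecutive segments of lengths $2\ell_1,\dots,2\ell_J$, in that order in time. Compute $\hat G_j$ and $\hat g_j$ from the block formed by the last $\ell_j$ times of segment $j$. The output of the run is
$$\hat\theta=\eta\sum_{j=1}^JW_j\hat g_j,\qquad W_1=I,\qquad W_{j+1}=W_j(I-\eta\hat G_j).\tag{5}$$

A run has length less than $n/3$, so the record holds two successive runs. Let $\hat\beta$ and $\hat\beta'$ be the last $m$ entries of their outputs. For $1\le k\le m$, define
$$T_k=\sum_{h=1}^k\hat\beta_h\hat\beta'_h,\qquad r(k,\delta)=\frac{\sqrt{kL}+L}{n},\qquad L=\log\frac1\delta .$$

### 4.2 Error probabilities

The following is the main result. The basic choice is $k=m$, for which the restriction on $\beta$ in part ii) is vacuous.

**Theorem 4.1.** There are constants $C_0,C_1,C_2$ with the following property. Suppose that Assumptions 2.1, 2.2 and 4.1 hold, that $0<\delta\le1/10$, $1\le k\le m$, $n\ge3$, and
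$$n\ge C_0\,m\log n\,\log(n/\delta).\tag{6}$$
Declare causality when $T_k>C_1r(k,\delta)$.

i) If $x$ does not Granger cause $z$, causality is declared with probability at most $\delta$.

ii) If $\beta_h=0$ for all $h>k$, causality is declared with probability at least $1-\delta$, provided that
$$F\ge\begin{cases}C_2\,r(k,\delta)&\text{for a pair in }\mathcal S(m,K),\\[2pt] C_2\,\big(r(k,\delta)+km/n^2\big)&\text{for a pair in }\mathcal P(m,K).\end{cases}$$

*Proof.* See Appendix C. ∎

**Remark 4.1.** If $n\ge m^{3/2}$, then $km/n^2\le\sqrt k/n\le r(k,\delta)$. In that case the threshold $2C_2r(k,\delta)$ is valid on all of $\mathcal P(m,K)$. In particular, every causal pair in this class is detected from a long enough record, at any fixed quantizer resolution.

**Remark 4.2.** Assumption 2.2 cannot simply be dropped. With $x$ and $e$ independent standard white noises, compare
$$z_t=az_{t-1}+\sqrt{(1-a^2)/2}\,(x_{t-1}+e_t)\quad\text{and}\quad z_t=az_{t-1}+\sqrt{1-a^2}\,e_t.$$
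These have $F=\log2$ and $F=0$. In both, $z_1$ is standard normal and independent of $x^n$. As $a\uparrow1$, the signs of $z_1,\dots,z_n$ all agree with probability tending to one. The two laws of the sign data therefore merge for each fixed $n$.

The theorem rests on the next estimate. For short-memory pairs, it shows that $\hat\theta$ has error of order $n^{-1/2}$ in any one direction, even a direction chosen from earlier data.

**Proposition 4.1.** Under the hypotheses of Theorem 4.1, consider one run. Let $V$ be a $d\times2m$ matrix with $|V|\le1$ that is a function of the signals before the run. With probability at least $1-2\delta^2$,
$$|V(\hat\theta-\theta)|\le C\sqrt{\frac{d+L+\chi m|\beta|^2}{n}},$$
where $\chi=0$ for pairs in $\mathcal S(m,K)$ and $\chi=1$ otherwise.

*Proof.* See Appendix B. ∎

### 4.3 Unknown Markov order

The bound $m$ may be chosen from the record length alone, since the rate can be made to depend on the true order.

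**Corollary 4.1.** Assume the hypotheses of Theorem 4.1, with $2C_0$ in place of $C_0$. For $i=0,\dots,\lceil\log_2m\rceil$, apply the test with $k_i=\min(2^i,m)$ and $\delta_i=\delta/(2(i+1)^2)$. Declare causality if any of these tests does. Then the false alarm probability is at most $\delta$.

Suppose also that the true partial Markov order is $m_0\in\{1,\dots,m\}$, and that either the pair is in $\mathcal S(m,K)$ or $m\le n^{2/3}$. Then causality is declared with probability at least $1-\delta$ whenever
$$F\ge4C_2\,r\big(m_0,\ \delta/\log_2(4m_0)\big).$$

*Proof.* We may take $C_0$ large enough that $2(i+1)^2\le n$ for all these $i$. Then (6) holds for every $\delta_i$. The first claim follows from $\sum_i\delta_i<\delta$.

For the second, take $i=\lceil\log_2m_0\rceil$ and $\delta'=\delta/\log_2(4m_0)$. Then $m_0\le k_i\le2m_0$ and $\log(1/\delta_i)\le2\log(1/\delta')$, so $r(k_i,\delta_i)\le2r(m_0,\delta')$. Apply Theorem 4.1 and Remark 4.1. ∎

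## 5 Limits of inference from unquantized data

**Theorem 5.1.** There is $c>0$, depending only on $K$, with the following property. Let $0<\delta\le1/10$. Consider any test based on the unquantized samples $(x^n,z^n)$ whose false alarm probability is at most $\delta$ for every non-causal pair in $\mathcal S(m,K)$.

i) If $n\ge mL$, the test misses some pair in $\mathcal S(m,K)$ with $F\ge c\,r(m,\delta)$ with probability greater than $\delta$.

ii) If $n\le m$, it misses some pair in $\mathcal S(m,K)$ with $F\ge c$ with probability at least $1-\delta$.

*Proof.* See Appendix D. ∎

**Remark 5.1.** Under (6), the smallest uniformly detectable value of $F$ on $\mathcal S(m,K)$ is therefore of order
$$\frac{\sqrt{m\log(1/\delta)}+\log(1/\delta)}{n},$$
for one-bit and unquantized data alike. The same holds on $\mathcal P(m,K)$ if in addition $n\ge m^{3/2}$. For fixed $\delta$ and $F\le c$, the record length needed on $\mathcal S(m,K)$ lies between constant multiples of $\sqrt m/F+m$ and $\sqrt m/F+m\log^2(2m)$.

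## 6 Conclusions

One uncalibrated bit per sample is enough to detect Granger causality between Gaussian signals at the optimal unquantized rate. The exact Markov order need not be known.

Three points remain unresolved. We do not know whether the term $km/n^2$ is necessary for long-memory pairs when $n<m^{3/2}$. We also do not know whether the logarithms in (6) can be removed. Finally, the constants have not been evaluated, so practical use would require calibrating the threshold.

## Appendix A. Moment inequalities for thresholded Gaussian vectors

For $\Psi:\{0,1\}^N\to\mathbb R^d$, let $\partial_i\Psi(b)$ be the value of $\Psi$ with $b_i$ set to $1$, minus its value with $b_i$ set to $0$. Let $\partial\Psi$ be the $d\times N$ matrix with these columns. We use two published inequalities, valid for $p\ge2$ with absolute constants.

- If $b$ has independent entries and $d=1$, then $\|\Psi-E\Psi\|_p\le C\sqrt p\,\|\partial\Psi\|_p$. This is a special case of [13, Theorem 2].
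- If $Z$ is a standard Gaussian vector and $\psi$ is real-valued and Lipschitz, then $\|\psi(Z)-E\psi(Z)\|_p\le C\sqrt p\,\|\nabla\psi(Z)\|_p$. This is the Maurey–Pisier inequality [14].

**Lemma A.1.** Let $\zeta$ be a Gaussian vector with any mean $\mu$ and with covariance satisfying (2). Let $b_i=\mathbf 1\{\zeta_i\le\tau_i\}$ for arbitrary thresholds $\tau_i$, let $y=b-Eb$, and let $p\ge4$.

a) The Jacobian of $\mu\mapsto E\Psi(b)$ has norm at most $C\,E|\partial\Psi|$.

b) $\|\Psi-E\Psi\|_p\le C\big\||\partial\Psi|_{\rm F}\big\|_p+C\sqrt p\,\|\partial\Psi\|_p$.

c) $|\operatorname{Cov}y|\le C$. For any vector $w$ and any symmetric $M$ with zero diagonal,
$$\|y^\top My-Ey^\top My+w^\top y\|_p\le C\sqrt p\,(|M|_{\rm F}+|w|)+Cp|M|.$$

*Proof.* Write $\zeta=\zeta'+K^{-1/2}Z$, where $Z$ is standard Gaussian and independent of the Gaussian vector $\zeta'$. Given $\zeta'$, the bits are independent, with success probabilities $\Phi(\sqrt K(\tau_i-\zeta'_i))$. The function $\psi(\zeta')=E[\Psi\mid\zeta']$ is affine in each of these probabilities. Its Jacobian is therefore $E[\partial\Psi\mid\zeta']$ times a diagonal matrix of norm at most $\sqrt K$. Averaging over $\zeta'-\mu$ proves a).

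For $d=1$, apply the first inequality above conditionally on $\zeta'$, and the second to $\psi$. This gives
$$\|\Psi-E\Psi\|_s\le C\sqrt s\,\|\partial\Psi\|_s\qquad(s\ge2).\tag{7}$$

For b), assume $E\Psi=0$. Applying (7) to each coordinate gives $E|\Psi|^2\le CE|\partial\Psi|_{\rm F}^2$. Flipping bit $i$ changes $|\Psi|^2$ by at most $2|\Psi^\top\partial_i\Psi|+|\partial_i\Psi|^2$. Hence
$$\big|\partial(|\Psi|^2)\big|\le|\partial\Psi|\,\big(2|\Psi|+|\partial\Psi|_{\rm F}\big).$$
By (7) with $s=p/2$ and the Cauchy–Schwarz inequality,
$$\|\Psi\|_p^2\le CE|\partial\Psi|_{\rm F}^2+C\sqrt p\,\|\partial\Psi\|_p\Big(2\|\Psi\|_p+\big\||\partial\Psi|_{\rm F}\big\|_p\Big).$$
Solving for $\|\Psi\|_p$ proves b).

For c), inequality (7) for linear functions gives $|\operatorname{Cov}y|\le C$. Since $M$ has zero diagonal, the discrete gradient of $y^\top My+w^\top y$ is $2My+w$. Part b) gives $\|My\|_p\le C(|M|_{\rm F}+\sqrt p|M|)$. Now apply (7). ∎

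## Appendix B. Proof of Proposition 4.1

Put $p=2L$ and $p_*=2\log(n/\delta)$, so that $4\le p\le p_*$. By (6),
$$\ell_j\ge\frac{n}{16j^2},\qquad\ell_j\ge\frac n{32J}\ge C_3mp_*,\tag{8}$$
where $C_3$ can be made as large as needed by increasing $C_0$.

In B.1–B.3 we fix one segment, with block $D$ of length $\ell$. Let $D^+$ be $D$ together with the $m$ preceding times. Let $\mathcal G$ be generated by the signals before the segment. The block estimates use only times in $D^+$, which are at least $\ell/2$ later than the times in $\mathcal G$.

### B.1 Linearization

For $\iota=(u,v,h)\in\mathcal H$, write $\rho_\iota=\rho_{uv}(h)$, and similarly $\gamma_\iota$. Put
$$\Delta_\iota=\hat\rho_\iota-\rho_\iota,\qquad Y_\iota=\frac1\ell\sum_{t\in D}y^u_ty^v_{t-h}-\gamma_\iota,\qquad\bar y^u_h=\frac1\ell\sum_{t\in D}y^u_{t-h}.$$

**Lemma B.1.** We have $\Delta=\xi+R$, where
$$\xi_\iota=c_\iota Y_\iota+c'_\iota\bar y^u_0+c''_\iota\bar y^v_0$$
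has deterministic coefficients with $|c_\iota|\le C$ and $\sum_\iota(|c'_\iota|^2+|c''_\iota|^2)\le C$. The remainder satisfies $\|R_\iota\|_s\le Cs/\ell$ for $4\le s\le p_*$. Moreover,
$$|\operatorname{Cov}\xi|\le\frac C\ell,\qquad\|\hat G-G\|_{p_*}\le C\sqrt{\frac{mp_*}\ell},\qquad\|\partial\xi\|_{p_*}\le\frac C{\sqrt\ell}.\tag{9}$$

*Proof.* The map $(\rho,q,q')\mapsto(H,q,q')$ is a diffeomorphism from $(-1,1)\times(0,1)^2$ onto an open set. By (2), $|\rho_\iota|\le1-1/K$, so the true triples lie in a compact set determined by $K$ and $q_0$. Taylor's theorem for the inverse map gives
$$\big|\Delta_\iota-c_\iota(\hat\gamma_\iota-\gamma_\iota)-c'_\iota\bar y^u_0-c''_\iota\bar y^v_0\big|\le C\big((\hat\gamma_\iota-\gamma_\iota)^2+(\bar y^u_0)^2+(\bar y^v_0)^2\big)$$
when $(\hat\gamma_\iota,\hat q_u,\hat q_v)$ is within a fixed distance of its true value. The bound also holds beyond that distance, because the left side is bounded.

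Here $c_\iota=1/H_\rho$, $c'_\iota=-H_q/H_\rho$ and $c''_\iota=-H_{q'}/H_\rho$, with subscripts denoting partial derivatives. By (4), the last two coefficients are at most $C|\rho_\iota|$ in absolute value. By (2), $\sum_\iota\rho_\iota^2\le2K^2$.

Direct expansion gives $\hat\gamma_\iota-\gamma_\iota=Y_\iota-\bar y^u_0\bar y^v_h$. Therefore
$$|R_\iota|\le C\big(Y_\iota^2+(\bar y^u_0)^2+(\bar y^v_0)^2+(\bar y^v_h)^2\big),$$
and Lemma A.1 c) yields the bound on $R_\iota$.

For a deterministic $a\in\mathbb R^{\mathcal H}$, we have $a^\top\xi=y^\top M_ay-Ey^\top M_ay+w_a^\top y$. Here $M_a$ is symmetric with zero diagonal, and
$$|M_a|_{\rm F}+|w_a|\le C|a|/\sqrt\ell,\qquad|M_a|\le C|a|_1/\ell.$$
Consequently
$$\|a^\top\xi\|_s\le C\big(\sqrt{s/\ell}\,|a|+s|a|_1/\ell\big)\qquad(s\ge4).\tag{10}$$
Taking $s=4$ and using $|a|_1\le\sqrt{5m}\,|a|$ proves the first bound in (9).

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $m$ is at most twice its maximum modulus on $7m$ equally spaced points. Since $(7m)^{1/p_*}\le C$, a random polynomial $P$ of that degree satisfies
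$$\big\|\sup_\omega|P(\omega)|\big\|_{p_*}\le C\sup_\omega\|P(\omega)\|_{p_*}.\tag{11}$$
The matrix $\hat G-G$ has four Toeplitz blocks, and the norm of each is at most the supremum of its symbol. By (10) and (11), $\xi$ contributes at most $C(\sqrt{mp_*/\ell}+mp_*/\ell)$ to $\|\hat G-G\|_{p_*}$. The remainder contributes at most $C\sum_\iota\|R_\iota\|_{p_*}\le Cmp_*/\ell$. This proves the second bound.

For the third, note that $|\partial\xi|=\sup_{|a|=1}|2M_ay+w_a|$. The vector $2\ell M_ay$ is a sum of at most eight restrictions of convolutions $\tilde a*\tilde y$. In each of them, $\tilde a$ is supported on $m+1$ consecutive lags and has norm at most $C$. The sequence $\tilde y$ is $y^x$ or $y^z$, set to zero outside $D$ or outside $D^+$.

Now $|\tilde a*\tilde y|^2=\tilde a^\top\Theta\tilde a$, where $\Theta$ is the Toeplitz matrix of order $m+1$ whose entry at lag $h$ is $\sum_t\tilde y_t\tilde y_{t-h}$. It does not depend on $a$. We bound it in three parts.

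- Since $|\operatorname{Cov}y|\le C$, each of the at most $3\ell$ nonzero entries of $\tilde a*\tilde y$ has variance at most $C|\tilde a|^2$. Hence $|E\Theta|\le C\ell$.
- The diagonal of $\Theta-E\Theta$ is at most $2\ell$ in absolute value.
- At each frequency, the symbol of the off-diagonal part of $\Theta-E\Theta$ is a centered quadratic form with $|M|_{\rm F}\le C\sqrt{m\ell}$ and $|M|\le Cm$.

Lemma A.1 c), (11) and (8) now give $\|\Theta\|_{p_*}\le C(\ell+\sqrt{p_*m\ell}+p_*m)\le C\ell$. The third bound follows. ∎

### B.2 Influence of the distant past

Let $A(\omega)=1-\sum_h\alpha_he^{-\mathrm ih\omega}$ and $B(\omega)=\sum_h\beta_he^{-\mathrm ih\omega}$.

**Lemma B.2.** For a pair in $\mathcal P(m,K)$, we have $|A|^2+|B|^2\le K^2$ and
$$\nu_z(t)\le C(|\beta|^2+e^{-ct/m})\qquad(t\ge1).$$
If the pair is jointly Markov of order $m$, then $\nu_x(t)+\nu_z(t)\le Ce^{-ct/m}$.

*Proof.* In the general case, let $\mathcal A=(A,-B)$, the filter that maps $(z,x)^\top$ to $e$. In the jointly Markov case, let $\mathcal A$ instead be the $2\times2$ filter of degree $m$ that maps $(z,x)^\top$ to its joint innovation.

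In both cases the output is white, so $\mathcal Af\mathcal A^*$ equals the innovation covariance, which satisfies (2). Thus $\Xi=\mathcal A\mathcal A^*$ obeys $K^{-2}I\preceq\Xi\preceq K^2I$. This proves the first claim.

Put $N=\lfloor(t-1)/m\rfloor$ and
$$P_N=K^{-2}\mathcal A^*\sum_{i=0}^{N-1}(I-K^{-2}\Xi)^i,\qquad\Pi=\mathcal A^*\Xi^{-1}\mathcal A.$$
The matrix $\Pi$ is an orthogonal projection, and summing the geometric series gives $|P_N\mathcal A-\Pi|\le(1-K^{-4})^N$.

The trigonometric polynomial $P_N$ has degree at most $Nm$. So the output of the filter $P_N\mathcal A$ at time $t$ involves only innovations at times $\ge1$, and is independent of $\mathcal F_0$. Hence $\nu_u(t)$ is at most the variance of component $u$ of the output of $I-P_N\mathcal A$. This gives
$$\nu_u(t)\le2K(1-K^{-4})^{2N}+2K\int|\text{row }u\text{ of }(I-\Pi)|^2 .$$
In the jointly Markov case, $\Pi=I$. In the general case, row $z$ of $I-\Pi$ has squared norm $|B|^2/\Xi\le K^2|B|^2$, and $\int|B|^2=|\beta|^2$. ∎

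The next lemma shows that a sample covariance is nearly unpredictable as soon as *one* of its two signals is. Write $\bar\xi=E[\xi\mid\mathcal G]$.

**Lemma B.3.** Let $\mathcal H_u$ be the set of indices that involve the signal $u$, and let $\nu=\sup_{t\ge\ell/2}\nu_u(t)$. Then
$$\sum_{\iota\in\mathcal H_u}E\bar\xi_\iota^{\,2}\le\frac{C(1+m\nu)}\ell.$$

*Proof.* The linear terms of $\xi$ contribute at most $C/\ell$ in total, by Lemmas B.1 and A.1 c). It remains to bound $\sum_{\iota\in\mathcal H_u}\operatorname{Var}E[\ell Y_\iota\mid\mathcal G]$ by $C\ell(1+m\nu)$.

Let $\zeta$ collect both signals on $D^+$. It has at most $4\ell$ entries. Put $\mu=E[\zeta\mid\mathcal G]$, $S=\operatorname{Cov}\mu$ and $\Sigma'=\operatorname{Cov}(\zeta\mid\mathcal G)$. Then $\Sigma'$ is deterministic and satisfies (2), and $0\preceq S\preceq KI$. In particular,
$$|S|_{\rm F}^2+|\Sigma'|_{\rm F}^2\le C\ell.\tag{12}$$

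Let $\tau_i$ be the threshold for $\zeta_i$, and let $\sigma_i^2=\Sigma'_{ii}\in[K^{-1},1]$. Then $E[y_i\mid\mathcal G]=\phi_i(\mu_i)$, where $\phi_i(s)=\Phi((\tau_i-s)/\sigma_i)-\Phi(\tau_i)$. The functions $\phi_i,\phi_i',\phi_i''$ are bounded by $C$, and $E\phi_i(\mu_i)=0$. For $i\ne j$, Plackett's identity gives
$$E[y_iy_j\mid\mathcal G]=\phi_i(\mu_i)\phi_j(\mu_j)+\psi_{ij},\qquad\psi_{ij}=\int_0^{\Sigma'_{ij}/(\sigma_i\sigma_j)}\varphi_s\Big(\frac{\tau_i-\mu_i}{\sigma_i},\frac{\tau_j-\mu_j}{\sigma_j}\Big)ds.$$
The upper limit is at most $1-1/K$ in absolute value. Hence $|\nabla_\mu\psi_{ij}|\le C|\Sigma'_{ij}|$.

Fix $\iota\in\mathcal H_u$. List the pairs of entries that occur in $Y_\iota$ as $(i_t,j_t)$, $t\in D$, with $i_t$ belonging to the signal $u$. The $i_t$ are distinct, and so are the $j_t$. We use the Gaussian Poincaré inequality $\operatorname{Var}\psi(\mu)\le E[\nabla\psi^\top S\,\nabla\psi]$. Since each entry lies in at most two pairs, it gives
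$$\operatorname{Var}\sum_t\psi_{i_tj_t}\le C\sum_t(\Sigma'_{i_tj_t})^2.\tag{13}$$

The gradient of $\sum_t\phi_{i_t}\phi_{j_t}$ is $U+\tilde U$. Here $U$ has entry $\phi'_{i_t}\phi_{j_t}$ at position $i_t$, $\tilde U$ has entry $\phi_{i_t}\phi'_{j_t}$ at position $j_t$, and all other entries vanish. Since $E\phi_{i_t}^2\le CS_{i_ti_t}\le C\nu$, we have $E\tilde U^\top S\tilde U\le C\ell\nu$.

For any unit vector $a$, the gradient of $a^\top U$ has norm at most $C$. So $|\operatorname{Cov}U|\le C$, again by the Poincaré inequality. Therefore
$$EU^\top SU\le|\operatorname{Cov}U|\sum_tS_{i_ti_t}+K|EU|^2\le C\ell\nu+K|EU|^2.$$
By Gaussian interpolation, functions of $\mu_i$ and $\mu_j$ with derivatives bounded by $C$ have covariance at most $C^2|S_{ij}|$ in absolute value. As $E\phi_{j_t}=0$, this gives $|EU_{i_t}|\le C|S_{i_tj_t}|$. We conclude that
$$\operatorname{Var}\sum_t\phi_{i_t}\phi_{j_t}\le C\ell\nu+C\sum_tS_{i_tj_t}^2.\tag{14}$$

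Distinct $(\iota,t)$ give distinct unordered pairs. Summing (13) and (14) over the at most $4m+1$ indices, and using (12), completes the proof. ∎

### B.3 The residual of one block

**Lemma B.4.** If $V$ is a $\mathcal G$-measurable $d\times2m$ matrix with $|V|\le1$, then
$$\|V(\hat g-\hat G\theta)\|_p\le C\sqrt{(d+L+\chi m|\beta|^2)/\ell}.$$

*Proof.* Since $g=G\theta$, we have $\hat g-\hat G\theta=\Lambda\Delta$ for a deterministic matrix $\Lambda$. The entry that corresponds to the regressor $v_{t-k}$ is
$$\Delta_{zv}(k)-\sum_h\alpha_h\Delta_{zv}(k-h)-\sum_h\beta_h\Delta_{xv}(k-h),\tag{15}$$
where $\Delta_{uv}=\hat\rho_{uv}-\rho_{uv}$. These are convolutions with symbols $A$ and $B$, so $|\Lambda|\le C$ by Lemma B.2. We treat the three parts of $\Delta=R+(\xi-\bar\xi)+\bar\xi$ in turn.

First, $\|R\|_p\le C\sqrt m\,p/\ell\le C\sqrt{p/\ell}$, by Lemma B.1 and (8).

Second, given $\mathcal G$, the matrix $V$ is fixed and $\zeta$ is Gaussian with covariance satisfying (2). Apply Lemma A.1 b) conditionally to $\Psi=V\Lambda\xi$, using $|\partial\Psi|_{\rm F}\le\sqrt d\,|\partial\Psi|$. Taking expectations of $p$th powers and using (9), we obtain
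$$\|V\Lambda(\xi-\bar\xi)\|_p\le C\sqrt{d+p}\,\|\partial\xi\|_p\le C\sqrt{(d+p)/\ell}.$$

Third, $\bar\xi$ is a function of the Gaussian vector $\mu$. By Lemma A.1 a), its Jacobian has norm at most $CE[\,|\partial\xi|\mid\mathcal G]$. The Maurey–Pisier inequality for $|\Lambda\bar\xi|$ and (9) give
$$\|\Lambda\bar\xi\|_p\le\|\Lambda\bar\xi\|_2+C\sqrt{p/\ell}.$$
It remains to show that $\|\Lambda\bar\xi\|_2^2\le C(1+\chi m|\beta|^2)/\ell$. By (8), we may assume $me^{-c\ell/(2m)}\le1$, with $c$ as in Lemma B.2.

For a pair in $\mathcal S(m,K)$, Lemma B.2 or Definition 2.2 gives $m\nu\le C$ for both signals. Lemma B.3 then yields $E|\bar\xi|^2\le C/\ell$.

For a general pair, Lemmas B.2 and B.3 give
$$\sum_{\iota\in\mathcal H_z}E\bar\xi_\iota^{\,2}\le C(1+m|\beta|^2)/\ell.$$
Let $\Lambda_{xx}$ and $\xi_{xx}$ be the columns of $\Lambda$ and the entries of $\xi$ with the remaining indices $(x,x,h)$. By (15), $\Lambda_{xx}$ has at most $m$ nonzero rows, each of norm at most $\sqrt2|\beta|$. Jensen's inequality and (9) give
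$$E|\Lambda_{xx}\bar\xi_{xx}|^2\le|\Lambda_{xx}|_{\rm F}^2\,|\operatorname{Cov}\xi|\le Cm|\beta|^2/\ell.$$
This proves the required bound. ∎

### B.4 Combining the blocks

Since $\eta W_j\hat G_j=W_j-W_{j+1}$, formula (5) telescopes to
$$\hat\theta-\theta=-W_{J+1}\theta+\eta\sum_{j=1}^JW_j(\hat g_j-\hat G_j\theta).$$
Let $\mathcal E_j$ be the event that $|\hat G_i-G|\le1/(2K)$ for all $i<j$. If $C_3$ is large, then (8), (9) and Markov's inequality give $P(\mathcal E_{J+1}^c)\le Je^{-p_*}\le\delta^2$.

On $\mathcal E_j$, the matrices $\hat G_i$ with $i<j$ have eigenvalues in $[1/(2K),2K]$. Hence $|W_j|\le\lambda^{j-1}$, where $\lambda=1-1/(4K^2)$. The matrix $\lambda^{1-j}VW_j\mathbf 1_{\mathcal E_j}$ thus has norm at most one. It depends only on the signals before segment $j$, so Lemma B.4 applies to it.

We also have $|\theta|^2\le K\theta^\top G\theta\le K$ and $\lambda^J\le n^{-1/2}$. With (8), this gives
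$$\|V(\hat\theta-\theta)\mathbf 1_{\mathcal E_{J+1}}\|_p\le\sqrt{\frac Kn}+C\sum_{j\ge1}j\lambda^{j-1}\sqrt{\frac{d+L+\chi m|\beta|^2}n}.$$
The series converges. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=\delta^2$, and the proposition follows. ∎

## Appendix C. Proof of Theorem 4.1

In both parts of the theorem, $\beta_h=0$ for $h>k$. Truncate $\beta,\hat\beta,\hat\beta'$ to their first $k$ entries. Then
$$T_k-|\beta|^2=\beta^\top(\hat\beta-\beta)+\hat\beta^\top(\hat\beta'-\beta).$$
Put $s^2=(L+\chi m|\beta|^2)/n$. We apply Proposition 4.1 three times:

- to the first run, in the direction of $\beta$;
- to the first run, with $V$ selecting the $k$ retained entries;
- to the second run, in the direction of $\hat\beta$, which is determined before that run begins.

A zero direction is handled by taking $V=0$. With probability at least $1-6\delta^2\ge1-\delta$,
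$$|\beta^\top(\hat\beta-\beta)|\le Cs|\beta|,\qquad|\hat\beta-\beta|\le C(s+\sqrt{k/n}),\qquad|\hat\beta^\top(\hat\beta'-\beta)|\le Cs|\hat\beta|.$$
On this event, $\big|T_k-|\beta|^2\big|\le Cs(|\beta|+s+\sqrt{k/n})$. Writing $r=r(k,\delta)$ and expanding,
$$\big|T_k-|\beta|^2\big|\le C_1\Big(r+|\beta|\sqrt{\frac Ln}+\chi|\beta|^2\sqrt{\frac mn}+\chi|\beta|\frac{\sqrt{km}}n\Big)$$
for some constant $C_1$, which we now fix. Taking $\beta=0$ proves i).

For ii), increase $C_0$ so that $C_1\sqrt{m/n}\le1/4$. Young's inequality for the two terms linear in $|\beta|$ gives
$$T_k\ge\tfrac12|\beta|^2-C(r+\chi km/n^2).$$
By (3), $|\beta|^2\ge F/K^2$. Hence $T_k>C_1r$ when $C_2$ is large enough. ∎

## Appendix D. Proof of Theorem 5.1

Let $x$ and $e$ be independent standard white noises. In this appendix we do not standardize $z$, and we take
$$z_t=\sum_{h=1}^m\beta_hx_{t-h}+e_t.$$
This pair is jointly Markov of order $m$. Its standardized spectral density tends uniformly to $I$ as $\sup|B|\to0$. So there is $b_0=b_0(K)\in(0,1]$ such that the pair lies in $\mathcal S(m,K)$ whenever $\sup|B|\le b_0$. In that case the Kolmogorov–Szegő formula gives
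$$F=\int\log(1+|B|^2)\ge|\beta|^2/2.$$

*Part ii).* Take $z_t=b_0x_{t-m}+e_t$. For $n\le m$, the observed samples have the same law as those of two independent white noises with variances $1$ and $1+b_0^2$. That pair is non-causal, so the test declares causality with probability at most $\delta$.

*Part i).* Put $\varepsilon^2=c_0r(m,\delta)$, with $c_0$ small. Let $\beta=\varepsilon\sigma/\sqrt m$, where $\sigma$ is uniform on $\{\pm1\}^m$.

Since $B^2$ has fewer than $2m$ terms, $\sup|B|^4\le2m\int|B|^4$. Also $E|B(\omega)|^4\le3\varepsilon^4$, and $n\ge mL$ implies $m\,r(m,\delta)^2\le3$. By Markov's inequality, the set $\Omega=\{\sigma:\sup|B|\le b_0\}$ has probability at least $1-18c_0^2/b_0^4\ge0.9$. Each $\sigma\in\Omega$ gives a pair in $\mathcal S(m,K)$ with $F\ge c_0r(m,\delta)/2$.

We allow the test to see the whole of $x$, and let $P_0$ be the law with $\beta=0$. By the Bretagnolle–Huber inequality [15], any test of $P_0$ against a law $P_1$ has error probabilities whose sum is at least
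$$\tfrac12e^{-{\rm KL}(P_1\|P_0)}\ge\tfrac12\big(E_0(dP_1/dP_0)^2\big)^{-1}.\tag{16}$$

Suppose first that $L\ge m$. Let $P_1$ correspond to any one $\sigma\in\Omega$. The divergence is $n\varepsilon^2/2\le c_0L$. For $c_0\le1/10$, the sum of the errors is at least $\frac12\delta^{1/10}$.

Suppose now that $L<m$. Let $P_1$ be the uniform mixture over $\Omega$. Put
$$S=\sum_{t=1}^n\tilde x_t\tilde x_t^\top,\qquad\tilde x_t=(x_{t-1},\dots,x_{t-m})^\top,\qquad\tau=\frac{\varepsilon^2}m\le\frac{2c_0}n\sqrt{\frac Lm}.$$
We have $E|S-nI|_{\rm F}^2=m(m+1)n$, so $|S-nI|_{\rm F}^2\le20m^2n$ with probability at least $0.9$. On this event, for small $c_0$,
$$\tau|S|\le11c_0\le\tfrac12,\qquad\tau^2|S|_{\rm F}^2\le42\tau^2mn^2\le168c_0^2L\le L/10.$$

Given $x$, the product of the likelihood ratios for $\sigma$ and $\sigma'$ has null expectation $\exp(\tau\sigma^\top S\sigma')$. Removing the restriction to $\Omega$ costs a factor of at most $0.9^{-2}$. Since $\cosh s\le e^{s^2/2}$, replacing $\sigma'$ and then $\sigma$ by independent standard Gaussian vectors can only increase the average. The conditional second moment of the mixture likelihood ratio is therefore at most
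$$0.9^{-2}\det(I-\tau^2S^2)^{-1/2}\le0.9^{-2}e^{\tau^2|S|_{\rm F}^2}\le0.9^{-2}\delta^{-1/10}.$$
The law of $x$ is the same under both hypotheses. Applying (16) conditionally on $x$ and averaging, the sum of the errors is at least $\frac12(0.9)^3\delta^{1/10}$.

In both cases the sum exceeds $0.36\,\delta^{1/10}$, which is greater than $2\delta$ for $\delta\le1/10$. The false alarm probability is at most $\delta$, so some $\sigma\in\Omega$ is missed with probability greater than $\delta$. ∎
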